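# What discrete projection pursuit finds in noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** A projection of discrete data is the list of its totals over the blocks of a partition. A class of blocks can often be grouped into partitions in many ways. We ask whether the grouping affects what projection pursuit finds in structureless data. For all subsets of a given size, and for the affine planes of $\mathbb Z_2^k$, it does not, to first order, once blocks are large and each partition has many of them. For every grouping, the histograms of the projections fill out exactly a relative entropy ball around the normal law. This gives the asymptotic size, with its constant, of the least uniform projection.

## 1. Introduction

Projection pursuit searches many views of a data set and reports the most striking one. To judge the report, one must know what the same search would find in noise. For Euclidean data this question goes back to Diaconis and Freedman [8].

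Diaconis and Salzman [9] posed it for a finite set $\mathcal X$. Their views come from a class $\mathcal Y$ of $c$-element blocks that has been split into partitions of $\mathcal X$. For a random probability on $\mathcal X$ they treat two extremes. If $\log|\mathcal Y|$ is small compared with $c$, every projection is nearly uniform. If $\mathcal Y$ consists of all halves of $\mathcal X$, the largest $\ell^1$ discrepancy tends to $\log 2$.

One of their examples is the class of all $c$-sets, which splits into partitions by a theorem of Baranyai [4]. The splitting is far from unique, and it uses only a tiny fraction of all partitions. An analyst who searches "all $c$-sets" has therefore made a hidden choice. Does the choice matter?

We show that asymptotically it does not. For example, suppose $\mathcal X$ has $n=cq$ points and $\sqrt{n/\log n}\ll c\ll n$. Then the least uniform projection in *every* Baranyai splitting has discrepancy asymptotic to
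$$\sqrt{\frac{2\log q}{q}}.$$
The heaviest single block accounts for only about $2(\log q)/q$, so the effect is collective. The difficulty is that nothing is assumed about which blocks share a partition.

Section 2 states the main theorem, which describes all projections at once, and gives examples. In one further example the splitting does matter. Sections 3 and 4 show that a projection planted in normal noise leaves little trace. Section 5 deduces the theorem for normal data, and the Appendix removes normality.

The closest earlier work after [9] is Euclidean. Bickel, Kur and Nadler [5] and Montanari and Zhou [13] give inner and outer bounds on the attainable histograms, those of [13] involving relative entropy. Huang, Sellke and Sun [11] determine the histograms reached by Lipschitz algorithms. On the discrete side, one extreme or planted set is studied in [1], [14] and [16], and extreme affine blocks are studied under the name of linear hashing in [7] and [12]. I know of no earlier description of the set of whole projections.

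The proof borrows several ideas. Condition (S) below is the spread condition of the sunflower literature, where one also conditions on an extremal subset [2] and uses planting [15]. For independently drawn partitions, Theorem 4.1 would be a form of the soft covering lemma [10].

## 2. Projection bases and their histograms

Let $|\mathcal X|=n=cq$, and let $\mathcal Y$ be a class of $c$-subsets, called blocks. A *resolution* splits $\mathcal Y$ into partitions $p_1,\dots,p_N$ of $\mathcal X$. A class that has a resolution is a *projection base* [9]. The Radon transform of $f$ is $\bar f(y)=\sum_{x\in y}f(x)$. Put
$$L=\log|\mathcal Y|,\qquad \alpha=L/q,\qquad \ell=\log q .$$
All limits are taken along sequences with $c,q\to\infty$. Since $L\le c\log(eq)$, we have $L+q=o(n)$.

We use either of two conditions. Both concern $\mathcal Y$ alone.

**(S)** Every set $u$ lies in at most $\kappa^{-|u|}|\mathcal Y|$ blocks, where $c\log\kappa\sim L$ and $\log\kappa/\log\ell\to\infty$.

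**(I)** Each block shares $c/\ell^{11}$ or more points with at most $e^{o(L+q)}$ blocks.

**Example 2.1.** The class of all $c$-sets satisfies (S) with $\kappa=q$.

**Example 2.2.** The $d$-dimensional affine planes in $\mathbb Z_2^k$ satisfy (I) when $d$ and $j=k-d$ tend to infinity. Indeed, at most $2^{i(d+1)}2^{ik}$ planes meet a given one in dimension $d-i$, and only $i=O(\log j)$ is relevant. Since $L\ge dj\log 2$ and $q=2^j$, we have $k\log j=o(L+q)$.

**Example 2.3.** Let $\mathcal X$ be a $q\times q$ table and $\mathcal Y$ the graphs of the $q!$ permutations. The partitions are Latin squares, and (S) holds with $\kappa=q/e$.

The data are independent, identically distributed variables $\xi(x)$ with mean 0 and variance 1. Their law may vary with $n$, subject to
$$\mathbf E|\xi(x)|^3\sqrt{(L+q)/n}\to0. \tag{1}$$
The *histogram* of the projection along $p$ is
$$\nu_p=\frac1q\sum_{y\in p}\delta_{\bar\xi(y)/\sqrt c}.$$

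Let $\gamma$ be the standard normal law, in any dimension. If $d\nu=h\,d\gamma$, its relative entropy and Fisher information are $K(\nu)=\int\log h\,d\nu$ and $J(\nu)=\int|\nabla\log h|^2d\nu$. On the line, let
$$B(\alpha)=\{\nu:\ \nu\text{ has mean }0,\ K(\nu)\le\alpha\}.$$
Laws on the line are compared in the Vasserstein metric $d_V=\min\mathbf E|S-S'|$, the minimum being over couplings.

**Theorem 2.4.** *Suppose that $\mathcal Y$ satisfies (S) or (I), and that (1) holds. For every choice of resolutions, the Hausdorff distance between $\{\nu_{p_1},\dots,\nu_{p_N}\}$ and $B(\alpha)$ is $o_p(\sqrt{1+\alpha})$.*

Here $\sqrt{1+\alpha}$ is the natural scale of the laws in $B(\alpha)$. Let $\psi(\alpha)$ be the maximum of $\int|s|\,d\nu$ over $B(\alpha)$. By the Gibbs variational principle the maximizer has $h\propto e^{\beta|s|}$ with $\beta\ge0$. With $\Phi$ the normal distribution function, this gives
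$$\psi=\beta+\frac{\Phi'(\beta)}{\Phi(\beta)},\qquad \alpha=\beta\psi-\frac{\beta^2}{2}-\log(2\Phi(\beta)).$$
Thus $\psi(0)=\sqrt{2/\pi}$, and $\psi(\alpha)\sim\sqrt{2\alpha}$ at infinity.

TABLE 1. *Values of $\psi$*

| $\alpha$ | 0 | 0.055 | 0.267 | 1.44 | 3.82 |
|---|---|---|---|---|---|
| $\psi(\alpha)$ | 0.80 | 1.01 | 1.29 | 2.06 | 3.00 |

The next result covers both models of a random probability used in [9].

**Corollary 2.5.** *Suppose that $\mathcal Y$ satisfies (S) or (I). For any resolution, let*
$$D=\max_{i}\sum_{y\in p_i}\Big|\bar f(y)-\frac1q\Big|.$$
*If $f$ is uniform on the simplex, then $D=(1+o_p(1))\,\psi(\alpha)/\sqrt c$. If $f$ gives the proportions of $b$ balls dropped uniformly into $\mathcal X$, and $b/(L+q)\to\infty$, then $D=(1+o_p(1))\,\psi(\alpha)\sqrt{q/b}$.*

*Proof.* The functional $\int|s|\,d\nu$ is 1-Lipschitz for $d_V$, and $\psi(\alpha)$ has order $\sqrt{1+\alpha}$. So Theorem 2.4 gives $\max_p\int|s|\,d\nu_p=(1+o_p(1))\psi(\alpha)$.

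In the first model, write $f=(1+\xi)/M$, where the $1+\xi(x)$ are standard exponentials with sum $M=n+O_p(\sqrt n)$. Then $MD=\sqrt{nq}\,\max_p\int|s|\,d\nu_p+O_p(\sqrt n)$.

In the second, drop a Poisson number of balls with mean $b$, and let $\xi$ be the standardized counts. Then $\mathbf E|\xi|^3\le(\mathbf E\xi^4)^{1/2}=(3+n/b)^{1/2}$, so (1) holds. Adding or removing $O_p(\sqrt b)$ balls gives $bD=\sqrt{bq}\,\max_p\int|s|\,d\nu_p+O_p(\sqrt b)$. $\square$

**Remark.** For all $c$-sets, $\alpha\sim c^2(\log q)/n$. If $c\ll\sqrt{n/\log n}$, then $D\sim\sqrt{2/(\pi c)}$, so the search does no better than a single fixed partition. If $c\sim t\sqrt{n/\log n}$, the histograms fill $B(t^2/2)$. For larger $c$, we get $D\sim\sqrt{2(\log q)/q}$.

Some condition on $\mathcal Y$ is needed.

**Example 2.6.** Fix $r\ge2$, and put $m=q^3$ and $d=2rq$. Let $\mathcal X$ be the disjoint union of $[rq]\times[m]$ and $[d]\times\mathbb Z_q$. The blocks are $(A\times[m])\cup\operatorname{graph}(g)$, where $|A|=r$ and $g:[d]\to\mathbb Z_q$.

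From each class of functions modulo constants choose a representative $g$, and a resolution $R_g$ of the $r$-subsets of $[rq]$. The partitions
$$\{(A_j\times[m])\cup\operatorname{graph}(g+i+j)\}_{j\le q},\qquad \{A_1,\dots,A_q\}\in R_g,\quad i\in\mathbb Z_q,$$
form a resolution.

Take normal data. The graphs have a negligible effect on every histogram, because $d/\sqrt m\to0$. If all the $R_g$ are equal, only polynomially many partitions of $[rq]$ occur. Concentration and a union bound then give $\max_p\int|s|\,d\nu_p\to\sqrt{2/\pi}$.

Since $q^{d-1}\ge(rq)!$ for large $q$, the $R_g$ can instead include all relabelings of one resolution. Every partition of $[rq]$ into $r$-sets then occurs. Grouping rows whose sums have the same sign shows that the limit is now $\sqrt{2r/\pi}$.

## 3. A planted projection

In this section and the next, $\mathcal Y$ satisfies (S) or (I). A target law $d\nu=h\,d\gamma$ of one of two kinds is given.

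**(A)** $\alpha\to\alpha_0\in(0,\infty)$. The law $\nu$ is fixed, with mean 0 and $K(\nu)<\alpha_0$. The function $h$ is smooth, and $h$, $1/h$ and $h'$ are bounded.

**(B)** $\alpha\to\infty$. The law $\nu$ is that of $S=\sqrt\alpha\,\zeta+Z'$. Here $\zeta$ is a fixed bounded variable with $\mathbf E\zeta=0$ and $\mathbf E\zeta^2\le2$, and $Z'$ is an independent standard normal.

In case (B), $(\log h)'(S)=\sqrt\alpha\,\mathbf E(\zeta\mid S)$, so $qJ(\nu)\le2L$. In both cases there is $a>0$ with
$$|(\log h)'|\le a,\qquad qa^2=O(L),\qquad q(1+\operatorname{var}\nu)=O(L). \tag{2}$$

Choose $P=\{A_1,\dots,A_q\}$ uniformly from the resolution, and put $e_j=1_{A_j}/\sqrt c$. Independently, take $S_1,\dots,S_q$ from $\nu$ and a standard normal $Z\in\mathbb R^{\mathcal X}$. The planted data are
$$X=Z+\sum_j\big(S_j-\langle Z,e_j\rangle\big)e_j .$$
Put $\theta=P$ in case (A), and $\theta=(P,\zeta_1,\dots,\zeta_q)$ in case (B).

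Let $X_t$ be the Ornstein–Uhlenbeck process $dX_t=-X_t\,dt+\sqrt2\,dB_t$ started at $X$. Let $d\nu_t=h_t\,d\gamma$ be the corresponding evolution of $\nu$. Given $P$, the variables $S_j(t)=\langle X_t,e_j\rangle$ are independent with law $\nu_t$, and $X_t$ has density
$$\prod_j h_t(\langle z,e_j\rangle) \tag{3}$$
with respect to $\gamma$. Differentiating Mehler's formula shows that $\nu_t$ also satisfies (2).

Write $H$ for Shannon entropy and $I$ for mutual information. For a finite-valued function $W$ of $\theta$, let $K(X_t\mid W)$ and $J(X_t\mid W)$ be the averages of $K$ and $J$ over the conditional laws of $X_t$. We use the chain rule, de Bruijn's identity and the logarithmic Sobolev inequality (see [3], Chapter 5, for the last two):
$$K(X_t\mid W)=K(X_t)+I(W;X_t), \tag{4}$$
$$K(X_s\mid W)=\int_s^\infty J(X_t\mid W)\,dt\le\tfrac12J(X_s\mid W). \tag{5}$$
Fisher information decreases in $t$. If $W$ is a function of $P$, convexity gives $J(X_t\mid W)\le qJ(\nu_t)$.

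The aim is to show that $K(X)=o(L)$. Roughly, if $X$ reveals only a fraction $\tau$ of a block, then its relative entropy given the revealed part is at most $\tau L$. But the revealed part has entropy at least $\tau L$. By (4), nothing is left for $K(X)$.

The first lemma is the only place where (S) and (I) are used.

**Lemma 3.1.** *There is a family of subsets of blocks, called pieces and including $\emptyset$, for which the following hold uniformly.*

*(a) Each block contains at most $e^{o(L)}$ pieces.*

*(b) A piece $u$ lies in a fraction at most $e^{-L|u|/c+o(L)}$ of the blocks.*

*(c) If $|\Lambda|\le c\ell^8$, there is a list of $e^{o(L)}$ pieces such that every block $y$ contains a listed piece of size at least $|y\cap\Lambda|-c/\ell$.*

*Proof.* Under (S), take all subsets of blocks. Then (a) and (b) are immediate. For (c), list the pieces inside $\Lambda$. There are at most $(e\ell^8)^c=e^{o(L)}$ of them.

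Under (I), take the blocks and $\emptyset$. Again (a) and (b) are immediate. List $\emptyset$ and the blocks with $|y\cap\Lambda|\ge c/\ell$. If $m=\lceil2\ell^9\rceil$ listed blocks had pairwise intersections smaller than $c/\ell^{11}$, then for large $q$
$$|\Lambda|\ge \frac{mc}{\ell}-\frac{m^2c}{2\ell^{11}}>c\ell^8 .$$
So a maximal family with such intersections has fewer than $m$ members. Every listed block shares at least $c/\ell^{11}$ points with one of them. Now apply (I), noting that $q=O(L)$. $\square$

A *fragment* is a random piece $U$ that always lies in a block of $P$. It may depend on the data and on extra randomness. Put $\tau(U)=\mathbf E|U|/c$. By (a), $H(U\mid P)=o(L)$.

**Lemma 3.2.** *Fix $0\le s<t$, and let $W$ be a function of $P$. There is a fragment $U$ with*
$$H(U\mid X_s,W)=o(L),\qquad J(X_t\mid W)\le\tau(U)\,qJ(\nu_t)+o(L).$$

*Proof.* Put $\varphi_j=(\log h_t)'(S_j(t))/a$. These variables are independent and lie in $[-1,1]$. Their mean is 0, because $\int h_t'\,d\gamma$ is the mean of $\nu_t$. Their variance is $\sigma^2=J(\nu_t)/a^2$. Let
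$$v=\sum_j\varphi_j1_{A_j},\qquad w=\mathbf E(v\mid X_t,W)\in[-1,1]^{\mathcal X}.$$
The logarithmic gradient of (3) at $X_t$ is $av/\sqrt c$. Hence $J(X_t\mid W)=a^2\mathbf E|w|^2/c$.

*Step 1: locating the Fisher information.* Divide $\{1,\dots,q\}$ into groups with sizes between $q/\ell^5$ and $3q/\ell^5$. For a group $G$, let $\mathcal F_G$ be generated by $P$ and the component of $X_s$ orthogonal to $\{e_j:j\in G\}$. The vector $(\varphi_j)_{j\in G}$ is independent of $\mathcal F_G$. For $j\in G$ put $g_j=\mathbf E(\varphi_jw\mid\mathcal F_G)$. Bessel's inequality gives
$$\sum_{j\in G}g_j(x)^2\le1\qquad\text{for every }x. \tag{6}$$

Let $T_j=\{x\in A_j:g_j(x)>3/\ell\}$ and $T=\bigcup_jT_j$. Since $A_j$ and $T_j$ are $\mathcal F_G$-measurable,
$$\mathbf E|w|^2=\mathbf E\langle v,w\rangle\le\mathbf E\langle v1_T,w\rangle+\frac{3n}{\ell}\le\frac{\sigma^2}{2}\mathbf E|T|+\frac12\mathbf E|w|^2+\frac{3n}{\ell}.$$
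Rearranging and using (2),
$$J(X_t\mid W)\le\frac{\mathbf E|T|}{n}\,qJ(\nu_t)+O(L/\ell). \tag{7}$$

*Step 2: estimating $g_j$ by simulation.* Fix $j\in G$ and let $m=\lceil\ell^4\rceil$. Given $\mathcal F_G$, and independently of $X_s$, draw $m$ independent copies $(X^i,\varphi^i)$ of $(X_t,\varphi_j)$. Let $w^i$ be the value of $w$ at $(X^i,W)$. Round the $\varphi^i$ independently to signs $\epsilon^i$ with conditional means $\varphi^i$. Put
$$\Lambda_j=\Big\{x:\ \frac1m\sum_i\epsilon^iw^i(x)>\frac2\ell\Big\}.$$
Given $\mathcal F_G$, Hoeffding's inequality shows that this average is within $1/\ell$ of $g_j(x)$, except with probability at most $2e^{-\ell^2/2}\le1/q$. Therefore
$$\mathbf E|T_j\setminus\Lambda_j|\le c/q,\qquad \mathbf E|\Lambda_j|\le c+\ell^2\,\mathbf E|g_j|^2 .$$
By (6), the average of $\mathbf E|\Lambda_j|$ over $j$ is at most $2c\ell^7$.

If $|\Lambda_j|\le c\ell^8$, let $U_j\subset A_j$ be the piece supplied by Lemma 3.1(c). Otherwise let $U_j=\emptyset$. By Markov's inequality, the average of $\tau(U_j)$ is at least $\mathbf E|T|/n-1/q-3/\ell$. Fix a $j$ that achieves this bound and put $U=U_j$. With (7), this proves the second assertion.

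*Step 3: the simulation reveals little.* Let $\mathbf X=(X^1,\dots,X^m)$ and $\rho=e^{s-t}$. Given $(P,X_s)$, the $X^i$ are independent. Each is a mixture of normal laws with covariance $(1-\rho^2)\,\mathrm{Id}$ and mean $\rho X'$. Here $X'$ is $X_s$ with its coordinates along $\{e_k:k\in G\}$ redrawn from $\nu_s$.

Compare this with the normal law of the same covariance and mean $\rho X_s$, which does not involve $P$. Convexity of relative entropy gives
$$I(P;\mathbf X\mid X_s,W)\le\frac{m\rho^2\,\mathbf E|X'-X_s|^2}{2(1-\rho^2)}=\frac{m\rho^2|G|\operatorname{var}\nu_s}{1-\rho^2}=O(L/\ell).$$
The set $\Lambda_j$ is determined by $\mathbf X$, $W$ and $m$ signs. So $H(U\mid\mathbf X,W)=o(L)$ by Lemma 3.1(c). Finally,
$$H(U\mid X_s,W)\le H(U\mid\mathbf X,W)+I(P;\mathbf X\mid X_s,W)+H(U\mid P)=o(L).\qquad\square$$

The fragment just built depends on the noise, so conditioning on it would disturb the model. The next lemma supplies one that depends only on $\theta$.

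**Lemma 3.3.** *Fix $s\ge0$ and $\eta>0$. There is a fragment $W$, a function of $\theta$, such that:*

*(i) $H(W\mid X_s)\le\eta L+o(L)$;*

*(ii) $I(W;X_s)\ge(\tau(W)-\eta)L-o(L)$;*

*(iii) if $U$ is a fragment with $H(U\mid X_s,W)=o(L)$, then $\tau(U)\le\tau(W)+o(1)$.*

*Proof.* For a piece $u$, put
$$\Psi_u=\log\mathbf P(u\text{ lies in a block of }P\mid X_s).$$
For any fragment $U$ we have $\mathbf P(U=u\mid X_s)\le e^{\Psi_u}$. Also $\sum_ue^{\Psi_u}\le e^{o(L)}$ by Lemma 3.1(a). These bound the conditional entropy from below and above:
$$H(U\mid X_s)=-\mathbf E\Psi_U+o(L). \tag{8}$$

By Bayes' rule, $\Psi_u$ is the difference of the logarithms of two sums of densities of the form (3). It is therefore a Lipschitz function of $X_s$, with constant $2a\sqrt q=O(\sqrt L)$.

Given $\theta$, the law of $X_s$ satisfies a logarithmic Sobolev inequality with bounded constant. In case (B) it is a translate of $\gamma$. In case (A), in a suitable orthonormal basis, it is a product of bounded perturbations of the normal law ([3], Chapter 5).

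Put $\Psi_u^\theta=\mathbf E(\Psi_u\mid\theta)$. By Herbst's argument, $\Psi_u-\Psi_u^\theta$ is conditionally subgaussian with variance parameter $O(L)$. Only $e^{o(L)}$ pieces lie in blocks of $P$, so the maximum of $|\Psi_u-\Psi_u^\theta|$ over them has mean $o(L)$. Thus (8) holds with $\Psi^\theta_U$ in place of $\Psi_U$, uniformly in $U$.

Let $W$ maximize $\eta L|u|/c+\Psi_u^\theta$ over these pieces. For every fragment $U$,
$$\eta L\,\tau(U)-H(U\mid X_s)\le\eta L\,\tau(W)-H(W\mid X_s)+o(L).$$
Taking $U=\emptyset$ gives (i). The bound $H(U\mid X_s)\le H(W\mid X_s)+H(U\mid X_s,W)$ gives (iii). By Lemma 3.1(b), $\mathbf P(W=u)\le qe^{-L|u|/c+o(L)}$. Hence $H(W)\ge\tau(W)L-o(L)$, and (ii) follows from (i). $\square$

## 4. Planted projections leave little trace

**Theorem 4.1.** *In cases (A) and (B), $K(X)=o(L)$ for every choice of resolutions.*

*Proof.* Consider case (A). Take $W$ from Lemma 3.3 with $s=0$. It is a function of $P$, so Lemma 3.2 applies. With (iii), it gives for each fixed $t>0$
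$$J(X_t\mid W)\le\tau(W)\,qJ(\nu_t)+o(L).$$
Also $J(X_t\mid W)\le qJ(\nu_t)$, where $q=O(L)$ and $\int_0^\infty J(\nu_t)\,dt=K(\nu)$. By (5) and dominated convergence,
$$K(X\mid W)\le\tau(W)\,qK(\nu)+o(L)\le\tau(W)L+o(L).$$
Now (4) and (ii) give $K(X)\le\eta L+o(L)$, and $\eta$ is arbitrary.

Consider case (B). Here $J(X_t)\le qJ(\nu_t)\le2L$ for all $t$. Fix $s\ge\delta>0$ and take $W$ from Lemma 3.3. Apply Lemma 3.2 with no conditioning and with $t=s+\delta$. With (iii), it gives
$$J(X_{s+\delta})\le2\tau(W)L+o(L). \tag{9}$$
Since Fisher information decreases in time, (4) and (5) give
$$\delta J(X_s\mid W)\le K(X_{s-\delta}\mid W)-K(X_s\mid W)\le\delta J(X_{s-\delta})+H(W\mid X_s). \tag{10}$$
They also give $2K(X_s)\le J(X_s\mid W)-2I(W;X_s)$. Insert (10), (i), (ii) and (9) to get
$$2K(X_s)\le J(X_{s-\delta})-J(X_{s+\delta})+(2+1/\delta)\eta L+o(L).$$
The fragment no longer appears and $\eta$ is arbitrary, so the term in $\eta$ may be dropped.

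Fix $M$ and sum over $s=\delta,3\delta,\dots,(2M-1)\delta$. The right side telescopes, giving $2MK(X_{2M\delta})\le2L+o(L)$. Hence
$$K(X)\le K(X_{2M\delta})+4M\delta L\le L/M+4M\delta L+o(L).$$
Take $\delta=M^{-2}$ and let $M$ be large. $\square$

## 5. The histograms fill the ball

*Proof of Theorem 2.4 for normal data.* Pass to a subsequence with $\alpha\to\alpha_0\in[0,\infty]$. If $\alpha_0<\infty$, put $r=1$ and $B_*=B(\alpha_0)$. Otherwise put $r=\sqrt\alpha$, and let $B_*$ consist of the laws with mean 0 and variance at most 2. To *rescale* a law is to divide its variable by $r$. Let $\mu_p$ be $\nu_p$ rescaled.

We use Talagrand's inequality [17]: any random vector $Y$ can be coupled with a standard normal vector $Z$ so that $\mathbf E|Y-Z|^2\le2K(Y)$. In particular, a law on the line with $K\le\alpha$ has second moment at most $(1+\sqrt{2\alpha})^2$. The laws obeying a fixed second moment bound form a convex, $d_V$-compact set. Together with lower semicontinuity of $K$, this shows that $B_*$ is compact and gives the following fact.

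$(*)$ If a sequence of laws has mean $o(1)$ and $K\le\alpha+o(1)$, the distance from their rescalings to $B_*$ tends to 0.

When $0<\alpha_0<\infty$, the laws in (A) are dense in $B_*$. To see this, first mix in a little of $\gamma$, then truncate $h$ and renormalize. Restore mean 0 by mixing in a little of one of the densities $1\pm\frac12\tanh s$. Finally replace $h$ by $h_t$ for small $t$.

When $\alpha_0=\infty$, the laws of the variables $\zeta$ in (B) are dense in $B_*$, as one sees by taking conditional expectations on finite fields. The targets in (A) and (B) eventually lie in $B(\alpha)$. With $(*)$, this shows that the rescaled $B(\alpha)$ converges to $B_*$; for $\alpha_0=0$, use $B_*=\{\gamma\}$. It remains to show that $\{\mu_p\}$ converges to $B_*$.

*Every point of $B_*$ is approached.* If $\alpha_0=0$, one fixed partition suffices. Otherwise take $\nu$ as in (A) or (B). By Theorem 4.1 and Talagrand's inequality, $(P,X)$ can be coupled with normal data $\xi$ so that $\mathbf E|X-\xi|^2=o(L)$. The histograms of $X$ and $\xi$ along $P$ then differ by at most
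$$|X-\xi|/\sqrt q=o_p(r).$$
The histogram of $X$ is the empirical law of $S_1,\dots,S_q$. After rescaling, it tends to $\nu$ in case (A) and to the law of $\zeta$ in case (B). Apply this to a finite net of $B_*$.

*Nothing else is approached.* Each $q\int s^2d\nu_p$ is chi-square with $q$ degrees of freedom. By a union bound, all of these are at most $8(L+q)$ with probability tending to 1. Then all the $\mu_p$ lie in a fixed compact set. The $\nu_p$ also share one mean, which is normal with variance $1/q$.

Suppose the claim fails. By compactness there are $\epsilon>0$ and a closed ball $\mathcal D$, disjoint from $B_*$, such that the following event has probability at least $\epsilon$ along a subsequence: some $\mu_p$ lies in $\mathcal D$, and the common mean is at most $q^{-1/4}$ in absolute value.

Condition on this event and select such a $p$. Its vector of standardized block sums has density at most $N/\epsilon$ with respect to $\gamma$. The average of the $q$ marginals is the conditional mean of $\nu_p$. By superadditivity and convexity of $K$, this average has
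$$K\le q^{-1}\log(N/\epsilon)\le\alpha+o(1).$$
Its mean tends to 0, and its rescaling lies in $\mathcal D$ because balls are convex. This contradicts $(*)$. $\square$

**Remark.** The proof gives no efficient way to find the projections. It also leaves open the case of bounded $q$, and the case of $b$ balls with $b$ of order $L+q$.

## Appendix: Removing normality

We use Lindeberg's method with a smoothed maximum, as in Chatterjee [6]. Keep the notation of Section 5.

Let $\chi_1(s)=\sqrt{1+s^2}$, and let $\chi_2,\chi_3,\dots$ be smooth, compactly supported and dense in $C_0(\mathbb R)$. Convergence of all the integrals $\int\chi_i\,d\mu$ to those of a law in $B_*$ implies convergence in $d_V$. Put $V(\mu)=(\int\chi_i\,d\mu)_{i\le m}$. Since $B_*$ is compact, for each $\epsilon>0$ there are $m$ and $\delta>0$ such that
$$\mu'\in B_*,\quad|V(\mu)-V(\mu')|<\delta\quad\Longrightarrow\quad d_V(\mu,\mu')<\epsilon .$$
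It therefore suffices to prove
$$\max_pF(V(\mu_p))\to\max_{\mu\in B_*}F(V(\mu))\quad\text{in probability} \tag{11}$$
for every $m$ and every smooth $F$ that is constant outside a compact set. Indeed, one can take for $F$ a bump at a point of $V(B_*)$, or a function equal to 0 on $V(B_*)$ and to 1 outside a small neighborhood of it. For normal data, (11) follows from Section 5.

Put $R=qr^2$, which has order $L+q$, and $\lambda=\sqrt{R/n}=r/\sqrt c$. For fixed $\beta>0$ let
$$\Gamma(\xi)=\log\sum_p\exp\{\beta R\,F(V(\mu_p))\}.$$
The variable $\xi(x)$ enters the $i$th coordinate of $V(\mu_p)$ through a single term $q^{-1}\chi_i(\bar\xi(y)/(r\sqrt c))$. So for $k=1,2,3$, the $k$th derivative of each exponent in $\xi(x)$ is $O(r^{2-k}c^{-k/2})=O(\lambda^k)$. The same bounds then hold for $\Gamma$.

Replace the $\xi(x)$ by normal variables one at a time. By Taylor's formula and (1), $\mathbf E\Gamma$ changes in total by
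$$O(n\lambda^3\,\mathbf E|\xi(x)|^3)=O(R\lambda\,\mathbf E|\xi(x)|^3)=o(R).$$
For either kind of data, the Efron–Stein inequality gives $\operatorname{var}\Gamma=O(n\lambda^2)=O(R)$. Finally, $\Gamma/(\beta R)$ is within $L/(\beta R)=O(1/\beta)$ of the left side of (11). Letting $\beta$ be large proves (11) and completes the proof of Theorem 2.4. $\square$
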